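Claude

*Autonomous unpublished manuscript*

UDC 519.856

# How much must two optimizers tell each other? The communication cost of two-point gradient-free methods

**Abstract**

The two values observed at one iteration of a two-point method may be held by two different agents. We ask how many bits these agents have to exchange. For nonsmooth stochastic convex problems in $\mathbb R^n$ with relative accuracy $1/\kappa$, we keep the optimal number $N=O(n\kappa^2)$ of oracle calls while exchanging only $O(n\kappa)=O(\sqrt{nN})$ numbers of logarithmic length. Small non-random noise is allowed. Conversely, in high dimension $n\kappa^{2/3}$ bits are necessary up to logarithms, for any encoding and any number of calls. For smooth problems the two bounds meet at the exponent $1/2$. Thus nonsmoothness, which leaves the number of oracle calls unchanged, increases the necessary communication.

**Keywords:** gradient-free methods, two-point oracle, communication complexity, double smoothing, random matrices.

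## 1. Introduction

Bayandina, Gasnikov, Guliev and Lagunovskaya [1] explain the two-point oracle by a story about a married couple. Each day both spouses try a strategy, meet the same realization of the loss, and share what they have observed. The sharing is free in [1]. Here we count its cost.

Let $\kappa=MR/\varepsilon$, where $M$ is the Lipschitz constant, $R$ the distance to a solution and $\varepsilon$ the accuracy. The optimal number of days is of order $n\kappa^2$ [2, 3]. A batched gradient estimate is linear in the observations, so the spouses can form it by exchanging one vector each. Counting in this way, and omitting logarithms, gives the following comparison.

| Method | Numbers exchanged |
|---|---|
| One step per day [1–3] | $n\kappa^2$ |
| Smoothing with batched acceleration [4–6] | $n^{5/4}\kappa$ |
| Highly parallel methods [7], even at one vector per round | $n^{4/3}\kappa^{2/3}$ |
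| Cutting planes, using more days | $n^2$ |
| This paper | $n\kappa$ |

The last line improves on all the others for $1\ll\kappa\ll n$. When every agent owns a convex summand of the objective, $O(\kappa)$ exchanges of vectors are known to suffice [8]. That approach rests on local minimization, which a spouse cannot do, because one spouse's observations may be almost pure noise.

Our protocol uses accelerated random search [9], with batches along one direction as in [10]. Its speed is governed by the trace of the Hessian, an idea developed for smooth problems in [11]. The main observation is that the dimension factor in the curvature of a smoothed Lipschitz function disappears along a random direction. Double smoothing lets the couple keep one direction for many days. Messages are coded by residues, as in [12].

The closest lower bounds concern two parties minimizing a sum of two convex functions. The bit bound of [13] is logarithmic in $1/\varepsilon$. The bounds of [14] count rounds for a restricted class of methods, and those of [15] for linear systems concern exact solutions. We obtain bit bounds equal to $n$ times a power of $\kappa$, by reduction from correlation testing [16], the Gaussian form of the Gap-Hamming problem [17].

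Section 2 gives the model and the results. Section 3 analyses an accelerated method for functions that are smooth only on average. Section 4 shows that smoothing produces such functions. Section 5 builds the protocol, and Section 6 proves the lower bounds.

## 2. The couple and its conversations

Let $n\ge2$ and let $\|\cdot\|$ be the Euclidean norm. Let $Q\subseteq\mathbb R^n$ be closed and convex, with closed $r$-neighbourhood $Q_r$. The functions $f(\cdot,\xi)$ are convex and $M$-Lipschitz on $Q_{\varepsilon/M}$. Their mean $f(x)=Ef(x,\xi)$ attains its minimum $f_*$ over $Q$ at a point $x_*$ with $\|x^0-x_*\|\le R$. We assume $\kappa=MR/\varepsilon\ge1$.

On day $j$ the husband plays $x_m^j$ and the wife plays $x_w^j$, both in $Q_{\varepsilon/M}$. Each sees only the value at his or her own point,
$$\tilde f(x,\xi^j)=f(x,\xi^j)+\delta(x,\xi^j),\qquad|\delta(x,\xi^j)|\le\delta,$$
where the $\xi^j$ are i.i.d. Adding to $f(x,\xi)$ a centred term that depends only on $\xi$ violates no assumption, so these values can be arbitrarily large.

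A *protocol* lasts $N$ days and never uses more than $B$ bits. It obeys three rules.

- The spouses share a random seed.
- Between days they may send bits. A bit is any function of the seed, the earlier bits and the speaker's observations. The seed and the earlier bits determine who speaks and when.
- As in [1], strategies are chosen from the information exchanged: $x_m^j$ and $x_w^j$ are functions of the seed and the bits sent so far.

The protocol is *$\varepsilon$-accurate* if, for every admissible problem and for each spouse's sequence $\{x^j\}$,
$$\operatorname{Regret}_f\big(\{x^j\}\big)=E\Big[\frac1N\sum_{j=0}^{N-1}f(x^j)\Big]-f_*\le\varepsilon .\tag{1}$$

We construct an $\varepsilon$-accurate protocol with
$$N=O(n\kappa^2),\qquad B=O\big(n\kappa\ln(n\kappa)\big).\tag{2}$$
In high dimension every $\varepsilon$-accurate protocol has
$$B=\Omega\big(n\kappa^{2/3}/\ln^2n\big).\tag{3}$$
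If $Q=\mathbb R^n$ and $\nabla f$ is $L$-Lipschitz, then in high dimension the least possible $B$ equals
$$n\sqrt{LR^2/\varepsilon}\tag{4}$$
up to logarithmic factors. Theorems 1 and 2 give the exact conditions. We do not close the gap between the exponents $1$ and $2/3$ in (2) and (3).

Below, $C$ and $c$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. The vector $e$ is uniform on the unit sphere and $\tilde e$ is uniform in the unit ball. For a real random variable $X$ we write $|X|_4=(EX^4)^{1/4}$.

## 3. An accelerated method for functions that are smooth on average

We use concentration on the sphere in the following form (see [3]). If $\psi$ is $\ell$-Lipschitz, then
$$|\psi(e)-E\psi(e)|_4\le C\ell/\sqrt n.\tag{5}$$

Call a convex function $F$ on $\mathbb R^n$ *$\lambda$-smooth on average* if $\nabla F$ is Lipschitz with constant $\lambda\sqrt n$ and
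$$EF(y+re)-F(y)\le\lambda r^2/2\qquad\text{for all }y,\ r.\tag{6}$$
A convex function with $L$-Lipschitz gradient has this property for every $\lambda\ge L$.

The length of a step depends on its direction, so (6) cannot be applied to a step directly. The first lemma removes this difficulty.

**Lemma 1.** *Let $F$ be $\lambda$-smooth on average, and let $t$ be a real random variable that may depend on $e$. Then, with an absolute constant $C_0$,*
$$E\big[F(y+te)-F(y)-t\langle\nabla F(y),e\rangle\big]\le C_0\lambda|t|_4^2 .$$

*Proof.* Denote the expression in brackets by $V(t)$. It is convex and nonnegative, and $V(0)=0$. For $|t|\le r$ we therefore have $V(t)\le V(r)+V(-r)=r^2\psi_r(e)$, where
$$\psi_r(e)=r^{-2}\big(F(y+re)+F(y-re)-2F(y)\big).$$
By (6), $E\psi_r\le\lambda$. The gradient of $\psi_r$ is $r^{-1}(\nabla F(y+re)-\nabla F(y-re))$, whose norm on the unit ball is at most $2\lambda\sqrt n$. So (5) gives $|\psi_r|_4\le C\lambda$ for every $r>0$.

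Put $t_0=|t|_4$, $\Omega_0=\{|t|\le t_0\}$ and $\Omega_j=\{2^{j-1}t_0<|t|\le2^jt_0\}$ for $j\ge1$. Then $P(\Omega_j)\le16^{1-j}$, and Hölder's inequality gives
$$EV(t)\le\sum_{j\ge0}4^jt_0^2\,P(\Omega_j)^{3/4}\,C\lambda\le16C\lambda t_0^2.\qquad\square$$

Let $\Pi$ be the projection onto a closed convex set, and assume that
$$\langle\nabla F(\Pi y),\,y-\Pi y\rangle\ge0\qquad\text{for all }y.\tag{7}$$
Starting from $z^0=x^0$ and $A_0=0$, consider for $k=0,\dots,K-1$ the method
$$\begin{aligned}&A_{k+1}=A_k+\alpha_k,\qquad\bar y^k=\frac{A_kx^k+\alpha_kz^k}{A_{k+1}},\qquad y^k=\Pi\bar y^k,\\&g^k=ns_ke^k,\qquad x^{k+1}=y^k-hg^k,\qquad z^{k+1}=z^k-\alpha_kg^k.\end{aligned}\tag{8}$$
Apart from the projection of $\bar y^k$, this is the Euclidean scheme of [10]. Here $e^k$ is a fresh uniform direction and $s_k$ estimates the derivative along it.

Write $\nabla_k=\nabla F(y^k)$, and let $E_k$ be the expectation given the first $k$ iterations. We assume that, for deterministic numbers $0\le\beta\le\sigma_k$,
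$$\|E_kg^k-\nabla_k\|\le\beta,\qquad(E_ks_k^4)^{1/2}\le\frac{C_1}n\big(\|\nabla_k\|^2+\sigma_k^2\big).\tag{9}$$
The steps are
$$h=\frac1{8C_0C_1\lambda n},\qquad\alpha_k=\frac{h(k+1)}{8C_1n}.\tag{10}$$

The regret is incurred near the points $y^k$, so we estimate $F$ there.

**Lemma 2.** *Let $F$ be $\ell$-Lipschitz and $\lambda$-smooth on average, with $F\ge f_*$ everywhere and $F(x_*)\le f_*+\Delta$. Assume (7), (9) and (10), and put*
$$S=R^2+2A_K\Delta+2h\sum_{k<K}A_{k+1}\sigma_k^2+2A_K^2\beta^2 .$$
*Then for all $k<K$*
$$EF(y^k)-f_*\le\min\Big\{\frac{7S}{A_{k+1}},\ \Delta+\ell\sqrt{2S}+h\sum_{j<K}\sigma_j^2\Big\}.\tag{11}$$

*Proof.* By (9),
$$\tfrac12\|\nabla_k\|^2-\tfrac12\sigma_k^2\le\langle\nabla_k,E_kg^k\rangle\le\tfrac32\|\nabla_k\|^2+\tfrac12\sigma_k^2 .$$
Lemma 1 with $t=-hns_k$ then yields
$$E_kF(x^{k+1})\le F(y^k)-\tfrac38h\|\nabla_k\|^2+\tfrac58h\sigma_k^2.\tag{12}$$
Since $C_1n\alpha_k^2\le hA_{k+1}/4$, we also have
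$$\tfrac12E_k\|z^{k+1}-x_*\|^2\le\tfrac12\|z^k-x_*\|^2-\alpha_k\langle\nabla_k,z^k-x_*\rangle+\alpha_k\beta\|z^k-x_*\|+\tfrac18hA_{k+1}\big(\|\nabla_k\|^2+\sigma_k^2\big).$$
Convexity gives
$$A_kF(x^k)+\alpha_kF(x_*)\ge A_{k+1}F(y^k)+A_{k+1}\langle\nabla_k,\bar y^k-y^k\rangle-\alpha_k\langle\nabla_k,z^k-x_*\rangle,$$
and the middle term on the right is nonnegative by (7).

Put $\Psi_k=A_k(F(x^k)-f_*)+\frac12\|z^k-x_*\|^2$. The last three inequalities imply
$$E\Psi_{k+1}+\tfrac14hA_{k+1}E\|\nabla_k\|^2\le E\Psi_k+\alpha_k\Delta+hA_{k+1}\sigma_k^2+\alpha_k\beta\sqrt{2E\Psi_k}.\tag{13}$$
Let $S'$ be the largest of $\Psi_0$ and the left sides of (13). Summing (13) gives
$$S'\le\tfrac12R^2+A_K\Delta+h\sum_{k<K}A_{k+1}\sigma_k^2+A_K\beta\sqrt{2S'}.$$
The last term is at most $S'/2+A_K^2\beta^2$, so $S'\le S$.

By convexity, $F(y^k)\le E_kF(x^{k+1})+\frac32h\|\nabla_k\|^2+\frac12h\sigma_k^2$. Hence $A_{k+1}(EF(y^k)-f_*)\le6S+S/4$, which proves the first bound in (11).

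For the second bound, note that $EF(z^k)-f_*\le\Delta+\ell\sqrt{2S}$. By (7), $F(y^k)\le F(\bar y^k)$, so $EF(y^k)\le\max\{EF(x^k),EF(z^k)\}$. By (12), $EF(x^{k+1})\le EF(y^k)+h\sigma_k^2$. Induction on $k$ completes the proof. $\square$

## 4. Smoothing the problem

For a function $\varphi$ on $\mathbb R^n$ put $\varphi^\tau(x)=E\varphi(x+\tau\tilde e)$. If $\varphi$ is convex and $\ell$-Lipschitz, then so is $\varphi^\tau$. Jensen's inequality and the divergence theorem give the standard relations
$$0\le\varphi^\tau-\varphi\le\ell\tau,\qquad\nabla\varphi^\tau(x)=\frac n\tau E\big[\varphi(x+\tau e)e\big].\tag{14}$$

**Lemma 3.** *If $\varphi$ is convex and $\ell$-Lipschitz, then $\varphi^\tau$ is $(\ell/\tau)$-smooth on average.*

*Proof.* For a unit vector $v$ we have $E|\langle e,v\rangle|\le n^{-1/2}$. So (14) shows that $\nabla\varphi^\tau$ is Lipschitz with constant $\ell\sqrt n/\tau$.

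If $\varphi$ is smooth, then by (14) the Laplacian of $\varphi^\tau$ equals $\frac n\tau E\langle\nabla\varphi(x+\tau e),e\rangle\le n\ell/\tau$. Thus $\varphi^\tau(x)-\frac\ell{2\tau}\|x-y\|^2$ is superharmonic in $x$, and its mean value inequality at $y$ is (6). The general case follows by mollifying $\varphi$. $\square$

Until Theorem 1 we rescale so that $M=R=1$. For the analysis only, extend $f(\cdot,\xi)$ to a convex $1$-Lipschitz function on $\mathbb R^n$ by the formula $\inf_{y\in Q_\varepsilon}\{f(y,\xi)+\|x-y\|\}$. For $0<\mu\le\tau$ put
$$\varphi(x,\xi)=f(x,\xi)+2\operatorname{dist}(x,Q),\qquad\varphi(x)=E\varphi(x,\xi),\qquad F=(\varphi^\tau)^\mu .$$

**Lemma 4.** *The function $F$ is $3$-Lipschitz and $(3/\tau)$-smooth on average. It satisfies $F\ge f_*$ and $F(x_*)\le f_*+6\tau$. Condition (7) holds for the projection $\Pi$ onto $Q_{6\tau}$.*

*Proof.* Smoothness on average is preserved by averaging translates, so the first claim follows from Lemma 3. The second follows from $\min\varphi=\varphi(x_*)=f_*$ and $\varphi\le F\le\varphi+6\tau$.

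Let $y\notin Q_{6\tau}$, and let $p$ be its projection onto $Q$. Then $\Pi y$ lies on the segment $[p,y]$ at distance $6\tau$ from $p$. Thus $y-\Pi y$ is a positive multiple of $\Pi y-p$, and
$$\langle\nabla F(\Pi y),\Pi y-p\rangle\ge F(\Pi y)-F(p)\ge\varphi(\Pi y)-\varphi(p)-6\tau\ge0.\qquad\square$$

## 5. Reduction by double smoothing

Take integers $1\le\Lambda\le T$, to be chosen below, and set
$$K=n\Lambda,\quad b=\Big\lceil\frac{T^2}\Lambda\Big\rceil,\quad b_k=\Big\lceil\frac{b(k+1)^2}{K^2}\Big\rceil,\quad\tau=\frac1T,\quad\mu=\frac\tau{\sqrt{nb}},\quad\delta_0=\frac\mu{T\sqrt n}.\tag{15}$$
Note that $T\le b\le T^2$ and $b_k\le b$. We assume $\delta\le\delta_0$.

Both spouses run (8). Iteration $k$ lasts $b_k$ days and ends with one conversation.

1. On the $i$-th of these days the husband plays $y^k+\tau\tilde e_i+\mu e^k$ and the wife plays $y^k+\tau\tilde e_i-\mu e^k$. The vector $\tilde e_i$ is drawn from the seed afresh each day. The direction $e^k$ stays fixed.
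2. Each spouse adds $2\operatorname{dist}(\cdot,Q)$ to his or her observations and averages the $b_k$ results. The averages are rounded to the nearest multiples $i_m\delta_0$ and $i_w\delta_0$ of $\delta_0$.
3. They exchange the residues of $i_m$ and $i_w$ modulo $\lceil12T\sqrt n\rceil+7$, and both set $s_k=\delta_0(i_m-i_w)/(2\mu)$.

Since $\varphi(\cdot,\xi)$ is $3$-Lipschitz, $|i_m-i_w|\le6\mu/\delta_0+3=6T\sqrt n+3$. The residues therefore determine $i_m-i_w$, however large the observations are.

Step 1 is where both smoothings are used. In the estimator of [3] one vector both smooths the function and gives the direction, so it changes daily. Here, as in [1, 2], these two roles belong to different vectors.

**Lemma 5.** *The protocol satisfies (9) with $\beta=2/T$, $\sigma_k^2=4/b_k$ and an absolute constant $C_1$.*

*Proof.* Condition on the first $k$ iterations and write $y=y^k$, $e=e^k$. Then $s_k=b_k^{-1}\sum_i\zeta_i+r$, where
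$$\zeta_i=\frac{\varphi(y+\tau\tilde e_i+\mu e,\xi_i)-\varphi(y+\tau\tilde e_i-\mu e,\xi_i)}{2\mu},\qquad|r|\le\frac{3\delta_0}{2\mu}\le\frac2{T\sqrt n}.$$
By (14), $E[n\zeta_ie]=\nabla_k$. For every unit vector $v$ we have $E[nr\langle e,v\rangle]\le2/T$. This proves the first inequality in (9). Also $\beta\le\sigma_k$, because $b_k\le T^2$.

The conditional mean
$$\bar\zeta(e)=E[\zeta_i\mid e]=\frac{\varphi^\tau(y+\mu e)-\varphi^\tau(y-\mu e)}{2\mu}$$
is odd in $e$. Its gradient on the unit ball and the vector $\nabla_k$ are both averages of $\nabla\varphi^\tau$ over points within $\mu$ of $y$. By Lemma 3 they differ by at most $2\mu\cdot3\sqrt n/\tau=6/\sqrt b$. So (5) gives
$$|\bar\zeta|_4\le C\big(\|\nabla_k\|+b^{-1/2}\big)/\sqrt n .$$

Each $\zeta_i$ is odd and $3$-Lipschitz in $e$, so $|\zeta_i|_4\le C/\sqrt n$ and hence $|\zeta_i-\bar\zeta|_4\le C/\sqrt n$. Given $e$, the variables $\zeta_i-\bar\zeta$ are i.i.d. and centred. The fourth moment of their average is therefore at most $3b_k^{-2}E(\zeta_1-\bar\zeta)^4$. Adding the three contributions gives $|s_k|_4\le C(\|\nabla_k\|+b_k^{-1/2})/\sqrt n$. $\square$

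We now choose $\Lambda$ so that $F$ is smooth on average with $\lambda=3\Lambda^2/T$. By Lemma 4, $\Lambda=T$ always works. If $Q=\mathbb R^n$ and $\nabla f$ is $L$-Lipschitz, then so is $\nabla F$, and $\Lambda=\min\{T,\lceil\sqrt{LT}\rceil\}$ works.

From (10) we get $h\asymp T/(n\Lambda^2)$ and $A_k\asymp Tk^2/K^2$. With $\Delta=6/T$ it follows that $A_K\Delta\le C$, $A_K\beta\le C$, and
$$h\sum_{k<K}A_{k+1}\sigma_k^2\le\frac{ChKT}b\le C,\qquad h\sum_{k<K}\sigma_k^2\le4h\sum_{k\ge1}\min\Big\{1,\frac{K^2}{bk^2}\Big\}\le\frac{8hK}{\sqrt b}\le C.$$
So $S\le C$, and Lemma 2 gives
$$EF(y^k)-f_*\le C\min\Big\{\frac{K^2}{T(k+1)^2},\,1\Big\}.$$
Using $b_k\le b(k+1)^2/K^2+1$ and $b\ge T$, we obtain
$$\sum_{k<K}b_k\big(EF(y^k)-f_*\big)\le CK\Big(\frac bT+1\Big)\le\frac{CKb}T.$$

The number of days $N=\sum_kb_k$ lies between $Kb/3$ and $Kb\le2nT^2$. Every point $x$ played during iteration $k$ lies in $Q_{8\tau}$ and satisfies $f(x)\le\varphi(x)\le F(y^k)+6\tau$. Both regrets are therefore at most $C/T$. Taking $T=\lceil C\kappa\rceil$ with $C$ large enough, and returning to the original units, proves the following theorem.

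**Theorem 1.** *If*
$$\delta\le\frac{c\,\varepsilon^{5/2}}{n(MR)^{3/2}},\tag{16}$$
*then the protocol with $\Lambda=T$ is $\varepsilon$-accurate. It lasts $N\asymp nM^2R^2/\varepsilon^2$ days and contains $O(nMR/\varepsilon)=O(\sqrt{nN})$ conversations of $O(\ln N)$ bits each.*

*If $Q=\mathbb R^n$, $\nabla f$ is $L$-Lipschitz and $\delta\le c\,\varepsilon^3/(nM^2R^2)$, the same holds with $O\big(n+n\sqrt{LR^2/\varepsilon}\big)$ conversations.*

For $\kappa\le n$ the level (16) is, up to a constant, no smaller than the level $\varepsilon^2/(MRn^{3/2})$ of [1]. It is smaller than the level $\varepsilon^2/(MR\sqrt n)$ known for unlimited communication [18].

## 6. Lower bounds

We show that an economical couple could solve a linear system whose matrix is split between two parties. The solution would then reveal a correlation too weak to be detected with so few bits. All two-party protocols below may use common randomness.

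**Lemma 6 (see [16]).** *Let $(X_i,Y_i)$ be i.i.d. pairs of jointly normal standard variables whose correlation is either $0$ or $\rho\in(0,1)$. Alice sees the $X_i$ and Bob sees the $Y_i$. An interactive protocol that identifies each case with probability at least $2/3$ uses at least $c\rho^{-2}$ bits, however many pairs are available.*

This follows by Pinsker's inequality from the result of [16] that the two laws of a $B$-bit transcript have relative entropy at most $\rho^2B$.

Say that $W$ is $\mathrm{GUE}(t)$ if it is a $d\times d$ matrix from the Gaussian unitary ensemble with $E|W_{ij}|^2=t/d$. It is known [19] that
$$P\big(\|W\|>\sqrt t\,(2+s)\big)\le2d\,e^{-ds^2/2}.\tag{17}$$

Let $D$ be a real diagonal matrix, and put $m_D(\omega)=\frac1d\operatorname{tr}(D-\omega)^{-1}$. For $\eta=\operatorname{Im}z>0$, Pastur's equation
$$m=m_D(z+tm)\tag{18}$$
has a unique solution $m=m_t(z)$ in the upper half-plane. The function $m_t$ is the Stieltjes transform of a probability measure, and $|m_t|\le t^{-1/2}$ [20, 21]. In particular $|m_t'|\le\eta^{-2}$ and $|m_t''|\le2\eta^{-3}$. The next estimate is of a standard kind. We prove it to make the dependence on $\eta$ explicit.

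**Lemma 7.** *Let $W$ be $\mathrm{GUE}(t)$ with $1\le t\le2$, and put $G=(D+W-z)^{-1}$ and $\hat m=\frac1d\operatorname{tr}G$. If $\eta\le1/2$ and $d\ge\eta^{-5}$, then $E|\hat m-m_t(z)|\le22/(d\eta^2)$.*

*Proof.* For a fixed matrix $U$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}\Big(\frac1d\operatorname{tr}UG\Big)\le\frac t{d^3}E\|GUG\|_F^2\le\frac{t\|U\|^2}{d^2\eta^4}.\tag{19}$$
Gaussian integration by parts gives $E[WG]=-tE[\hat mG]$. With $\bar m=E\hat m$ this becomes
$$(D-z-t\bar m)EG=I+tE[(\hat m-\bar m)G].$$
Multiply by $U=(D-z-t\bar m)^{-1}$, which has norm at most $1/\eta$, and take the normalized trace. We get $\bar m=m_D(z+t\bar m)+r$, where $|r|\le t^2/(d^2\eta^5)\le4/d$ by (19) and the Cauchy–Schwarz inequality.

The number $\bar m-r$ lies in the upper half-plane and solves (18) at the point $z'=z+tr$, and $\operatorname{Im}z'\ge\eta/2$. Hence $\bar m-r=m_t(z')$. Finally, $|m_t(z')-m_t(z)|\le2t|r|/\eta^2\le16/(d\eta^2)$, and $E|\hat m-\bar m|\le\sqrt2/(d\eta^2)$ by (19). $\square$

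We need points $z$ at which $m_t(z)$ is very sensitive to $t$. If $\omega$ and $z=\omega-m_D(\omega)$ both lie in the upper half-plane, then (18) gives
$$m_1(z)=m_D(\omega),\qquad m_1'(z)=\frac{m_D'(\omega)}{1-m_D'(\omega)}.$$
We make two choices, each with a small parameter $\theta>0$.

*Cusp, $\gamma=1/3$.* Let $9$ divide $d$. Let $D$ have $8d/9$ eigenvalues $2/\sqrt3$ and $d/9$ eigenvalues $-1/\sqrt3$. Then $m_D(\omega)=\frac1{\sqrt3}+\omega+\frac32\omega^3+O(\omega^4)$. For $\omega=i\theta$ we get $z=-\frac1{\sqrt3}+\frac32i\theta^3+O(\theta^4)$.

*Edge, $\gamma=1/2$.* Let $D=I$, so that $m_D(\omega)=1+\omega+\omega^2+O(\omega^3)$. For $\omega=(-16+i)\theta$ we get $z=-1-255\theta^2+32i\theta^2+O(\theta^3)$. In particular $\operatorname{Re}z\le-1-7\eta$.

In both cases every small $\eta>0$ is attained, and
$$|m_1(z)|\asymp1,\qquad\operatorname{Im}m_1(z)\asymp\eta^\gamma,\qquad|m_1'(z)|\asymp\Gamma,\qquad\text{where }\Gamma=\eta^{\gamma-1}\ge\eta^{-1/2}.\tag{20}$$

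Alice and Bob arrange the variables of Lemma 6, in the same way, into $\mathrm{GUE}(1/2)$ matrices $W_A$ and $W_B$. Then $W=W_A+W_B$ is $\mathrm{GUE}(t)$ with $t\in\{1,1+\rho\}$. Let $p\in\mathbb C^d$ be a common random vector whose coordinates are independent and uniform on the circle of radius $d^{-1/2}$. Put
$$u_*=(D+W-z)^{-1}p,\qquad\rho=C_2(d\Gamma)^{-1/2}.$$

**Lemma 8.** *There are absolute constants $C_2$ and $\eta_0$ such that the following holds in both cases, for $\eta\le\eta_0$ and $d\ge\eta^{-5}$. Suppose a protocol produces a common vector $u$ with $\|u-u_*\|\le d^{-1/2}$, with probability at least $0.9$ for each value of $t$. Then it uses at least $c\,d\,\eta^{\gamma-1}$ bits.*

*Proof.* Put $\nu=\sqrt{\Gamma/d}$, so that $\rho\Gamma=C_2\nu$. Note that $\rho\le C_2\eta^{5/2}\Gamma^{-1/2}$. We take $\eta_0$ small in terms of $C_2$; the constants $C$ and $c$ in the next two displays do not depend on $C_2$.

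By uniqueness in (18), $m_{1+\rho}(z)=m_1(z+\rho\,m_{1+\rho}(z))$. Hence $|m_{1+\rho}(z)-m_1(z)|\le\rho/\eta^2\le\eta^{1/2}$, and so $|m_{1+\rho}(z)|\ge c$. Since $\rho/\eta^3\le C_2\Gamma^{1/2}$, Taylor's formula and (20) give
$$|m_{1+\rho}(z)-m_1(z)|\ge c\rho\Gamma-\rho^2/\eta^3\ge cC_2\nu.\tag{21}$$

Given $W$, the number $p^*u_*=p^*Gp$ has mean $\hat m$ and variance at most $\|G\|_F^2/d^2=\operatorname{Im}\hat m/(d\eta)$. By Lemma 7 and (20), $E\operatorname{Im}\hat m\le C\eta^\gamma$. Also $1/(d\eta^2)\le d^{-1/2}\le\nu$. Thus $E|p^*u_*-m_t(z)|\le C\nu$, and with probability at least $0.8$
$$|p^*u-m_t(z)|\le C\nu.\tag{22}$$
If $C_2$ is large, (21) and (22) show that $p^*u$ identifies $t$. Lemma 6 completes the proof. $\square$

The next lemma transfers the couple's protocol to Alice and Bob. From now on $Q=\mathbb R^n$, $x^0=0$ and $\delta=0$.

**Lemma 9.** *Fix an $\varepsilon$-accurate protocol with $B$ bits. Suppose Alice knows $f_A$ and Bob knows $f_B$, both bounded in absolute value by a known multiple of $1+\|x\|$. Suppose also that $f=f_A+f_B$ is admissible. Then with $B$ bits they can produce a common point $\bar x$ whose law is arbitrarily close, in total variation, to a law with $Ef(\bar x)-f_*\le\varepsilon$.*

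*Proof.* Consider the admissible problem $f(x,\xi)=f(x)+\xi$ with $\xi\sim\mathcal N(0,s^2)$. Both parties know $x_m^j$ and $x_w^j$. With a common $\tilde\xi^j\sim\mathcal N(0,s^2)$, Alice acts as the husband and Bob as the wife, using the observations
$$f_A(x_m^j)-f_A(x_w^j)+\tilde\xi^j\qquad\text{and}\qquad f_B(x_w^j)-f_B(x_m^j)+\tilde\xi^j .$$
These are the true observations for $\xi^j=\tilde\xi^j-f_B(x_m^j)-f_A(x_w^j)$.

The shift in $\xi^j$ is determined by the past. For a given seed only finitely many points can ever be played, so all shifts are bounded by a number $\varrho$ that depends on the seed but not on $f_A$, $f_B$ or $s$. The simulated and true runs therefore differ in total variation by at most $E\min\{1,N\varrho/s\}$, which tends to zero as $s\to\infty$. Take $\bar x=N^{-1}\sum_jx_m^j$, and use (1) and convexity. $\square$

It remains to compute $u_*$ by restarts. Let $d$ be the largest multiple of $9$ with $4d\le n$. We identify $\mathbb C^d$ with $\mathbb R^{2d}$ and ignore unused coordinates. For a large absolute constant $C_3$, set
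$$\eta=\frac{C_3\ln n}\kappa,\qquad r_j=\frac3{2^j\eta},\qquad J=\lceil2\log_2n\rceil.$$
Assume $C\ln n\le\kappa\le n^{1/5}$, with $C$ large relative to $C_3$. Then $\eta\le\eta_0$, $d\ge\eta^{-5}$ and $r_J\le d^{-1/2}$. By (17), with probability at least $0.99$,
$$\|W_A\|\le2,\qquad\|W_B\|\le2,\qquad\|W\|\le2+3\eta.$$
We work on this event.

**Nonsmooth problems.** Use the cusp. For $x=(u,v)\in\mathbb C^{2d}$ put
$$\Phi(x)=\|W_Au-v\|+\|(D+W_B-z)u+v-p\|.$$
Alice knows the first term and Bob knows the second. The function $\Phi$ is convex and $9$-Lipschitz. It vanishes at $\hat x=(u_*,W_Au_*)$, and $\|\hat x\|\le r_0$. We have $\Phi(x)\ge\|(D+W-z)u-p\|\ge\eta\|u-u_*\|$ and $\|v-W_Au_*\|\le\Phi(x)+2\|u-u_*\|$. Hence
$$\|x-\hat x\|\le4\Phi(x)/\eta.\tag{23}$$

Start from $x_0=0$. Given a common point $x_j$ with $\|x_j-\hat x\|\le r_j$, apply Lemma 9 to the admissible function
$$f(x)=\frac{MR}{9r_j}\,\Phi\Big(x_j+\frac{r_jx}R\Big),$$
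and put $x_{j+1}=x_j+r_j\bar x/R$. By (23) and Markov's inequality, $\|x_{j+1}-\hat x\|>r_{j+1}$ has probability at most $C/(\kappa\eta)$. For $C_3$ large, the event above and all $J$ restarts succeed together with probability at least $0.9$. Lemma 8 gives
$$JB\ge c\,d\,\eta^{-2/3}.\tag{24}$$

**Smooth problems.** Now let $\kappa=LR^2/\varepsilon$, assume $M\ge LR$, and use the edge. The matrix $H=D+W-\operatorname{Re}z$ satisfies $4\eta I\preceq H\preceq7I$, and $Hu_*=p+i\eta u_*$.

Start from $u_0=0$. Given a common vector $u_j$ with $\|u_j-u_*\|\le r_j$, define
$$u'=H^{-1}(p+i\eta u_j),\qquad w_*=\frac{u'-u_j}{2r_j}.$$
Then $\|u'-u_*\|\le r_j/4$ and $\|w_*\|\le5/8$. The point $w_*$ minimizes the quadratic
$$q(w)=\tfrac12w^*Hw-\frac{\operatorname{Re}w^*(p+i\eta u_j-Hu_j)}{2r_j}.$$
This is affine in $W$, so it splits into a part known to Alice and a part known to Bob.

To make it Lipschitz, put $\tilde q=\chi q+C\psi(\|w\|)$. Here $\chi$ is a fixed smooth radial cutoff, equal to $1$ for $\|w\|\le2$ and to $0$ for $\|w\|\ge3$. The function $\psi(r)$ equals $(r-1)_+^2$ for $r\le3$ and continues along its tangent afterwards. On the shell $2\le\|w\|\le3$ the Hessian of $\psi(\|w\|)$ is at least $I$, while that of $\chi q$ is bounded by an absolute constant. So for large $C$ the function $\tilde q$ is convex, and it and its gradient have absolute Lipschitz constants. It equals $q$ on the unit ball and still splits between the parties.

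Apply Lemma 9 to $f(x)=cLR^2\tilde q(x/R)$, which is admissible and has $L$-Lipschitz gradient. Put $u_{j+1}=u_j+2r_j\bar x/R$. By convexity, $\|w-w_*\|\ge1/8$ implies $\tilde q(w)-\tilde q(w_*)\ge\eta/32$. Hence $\|u_{j+1}-u_*\|>r_{j+1}$ has probability at most $C/(\kappa\eta)$. As before, Lemma 8 gives
$$JB\ge c\,d\,\eta^{-1/2}.\tag{25}$$

We collect (24) and (25) in a theorem.

**Theorem 2.** *Let $Q=\mathbb R^n$ and $\delta=0$, and let the number of days be arbitrary.*

*(a) If $C\ln n\le MR/\varepsilon\le n^{1/5}$, then every $\varepsilon$-accurate protocol has*
$$B\ge\frac{c\,n}{\ln^2n}\Big(\frac{MR}\varepsilon\Big)^{2/3}.$$

*(b) If $M\ge LR$ and $C\ln n\le LR^2/\varepsilon\le n^{1/5}$, then every protocol that is $\varepsilon$-accurate on problems with $L$-Lipschitz gradients has*
$$B\ge\frac{c\,n}{\ln^2n}\Big(\frac{LR^2}\varepsilon\Big)^{1/2}.$$

Part (b) matches Theorem 1 up to logarithms, which proves (4). For $L=M/R$ the smooth and nonsmooth classes require the same number of days. Their communication differs: up to logarithms, it is $n\kappa^{1/2}$ for the first and at least $n\kappa^{2/3}$ for the second. Both summands of $\Phi$ are convex and Lipschitz, so the bound in (a) also holds for two parties who must agree on an $\varepsilon$-minimizer of a sum of convex functions, as in [13].

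Two questions remain open. The first is the exact exponent in the nonsmooth case, which lies in $[2/3,1]$. The second is whether the spouses can talk less if their strategies may depend on observations they have not shared; Lemma 9 does not cover such strategies.
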